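\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\dist}{\operatorname{dist}}

\title{Quantum Estimation of Optimal Transport Costs:\\ Near-Optimal Bounds and a Barrier to Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
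Quantum queries give a quadratic speedup in the alphabet size for estimating Shannon entropy and total variation distance. We study the transport cost $W_p^p(P,Q)$ between distributions on $[0,1]^d$, given purified quantum access. For all fixed $d\geq1$ and $p\geq1$ with $(d,p)\neq(2,1)$, we show that estimation to additive error $\varepsilon$ has query complexity $\varepsilon^{-\max\{1,\,d/\min\{p,2\}\}\pm o(1)}$. When $d\geq3$, the earth mover's distance $W_1$ therefore needs $\varepsilon^{-d+o(1)}$ queries, even if $Q$ is known, and no quantum algorithm improves polynomially on the empirical estimator. In low dimension there is a speedup: a new two-stage estimator for $W_2^2$ uses $\widetilde O(\varepsilon^{-1})$ queries in the plane and $\widetilde O(\varepsilon^{-3/2})$ in three dimensions, where classical sampling needs $\Omega(\varepsilon^{-2})$. We also determine the dependence on the support size.
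\end{abstract}

\section{Introduction}
Comparing two distributions on a geometric domain is a basic task in statistics and computer science. The standard measure of their difference is the transport cost
\[
W_p^p(P,Q)=\min_{\pi}\sum_{x,y}\pi(x,y)\,|x-y|^p,
\]
where $\pi$ ranges over the couplings of $P$ and $Q$, and $|\cdot|$ is the Euclidean norm. This paper concerns the number of quantum queries needed to estimate it on $[0,1]^d$. Throughout, $p\geq 1$ and $d\geq1$ are fixed, and
\[
\alpha=\min\{p,2\},\qquad \beta=\max\{0,\,1-\alpha/d\}.
\]

Classically, the sample complexity is $\widetilde\Theta(\varepsilon^{-2}+\varepsilon^{-d/\alpha})$, and the empirical estimator attains it~\cite{Dud69,CRLVP20,NR22,MN24,HSM24}. The first term is the Monte Carlo error, and the second is the curse of dimensionality. Sample-to-query lifting~\cite{WZ25,TWZ25} gives the square root of this quantity as a quantum lower bound.

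A gap of the same kind appears in the work of Gao, Xiong and Li~\cite{GXL26} on Tsallis entropy. For orders in $(\frac12,1)$, their algorithm learns all $n$ probabilities and then applies a correction based on concavity. The learning step costs $\sqrt n$ times the corresponding term of the lifting bound. They ask whether this factor can be removed, and whether their procedure helps to estimate distances. For $W_1$ with $d\geq3$, the relevant alphabet consists of $n=\varepsilon^{-d}$ grid cells, and the known bounds again differ by $\sqrt n$. Unlike an entropy, however, a transport cost is not a sum over labels. We therefore ask:
\begin{center}
\emph{Can a quantum algorithm estimate a transport cost faster than it can learn the distributions?}
\end{center}
For $W_1$ in dimension at least three, the answer is no, up to a subpolynomial factor. More generally, quantum access improves the Monte Carlo term quadratically and leaves the dimension term as it is. The only case that we do not resolve is $W_1$ in the plane.

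\subsection{Main results}
The distributions are supported on a known finite set $\X\subset[0,1]^d$ and are given by purified quantum access (Definition~\ref{def:access}). We write $\mathsf Q(n,\varepsilon)$ for the number of queries needed to estimate $W_p^p$ to additive error $\varepsilon$ with probability $2/3$, maximized over sets with $|\X|\leq n$. Rounding to a grid reduces arbitrary distributions on the cube to this setting. We assume $2\leq n\leq\infty$ and $0<\varepsilon\leq1/10$, and put
\[
m=\min\{n,\varepsilon^{-d/\alpha}\}.
\]

\paragraph{Near-optimal estimation.}
\begin{theorem}[Upper bound]\label{thm:upper}
For all $d$ and $p$, we have $\mathsf Q(n,\varepsilon)=\widetilde O(m^\beta/\varepsilon)$. In particular, $\widetilde O(\varepsilon^{-1}+\varepsilon^{-d/\alpha})$ queries suffice for every support size.
\end{theorem}

\paragraph{A matching barrier.}
\begin{theorem}[Lower bound]\label{thm:lower}
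We always have $\mathsf Q(n,\varepsilon)=\Omega(1/\varepsilon)$. If $(d,p)\neq(2,1)$, then for every $\eta>0$,
\[
\mathsf Q(n,\varepsilon)=\Omega\!\left(m^{\beta-\eta}/\varepsilon\right).
\]
In particular, $\mathsf Q(\infty,\varepsilon)\geq\varepsilon^{-d/\alpha+o(1)}$. These bounds hold even if $Q$ is known and the oracle for $P$ prepares $\sum_x\sqrt{P(x)}\ket x$ with no auxiliary state.
\end{theorem}

Taking $p=1$ and $d$ large gives a consequence for general metrics. For every $\eta>0$, there are $n$-point spaces of diameter at most one on which estimating $W_1$ takes $\Omega(n^{1-\eta}/\varepsilon)$ queries whenever $\varepsilon\leq n^{-\eta}$. Learning both distributions in $\ell_1$ distance takes $\widetilde O(n/\varepsilon)$ queries~\cite{vA21,GXL26}. Thus the $\sqrt n$ overhead of learning first is essentially unavoidable for this distance. Table~\ref{tab} compares the bounds for unrestricted support.

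\begin{table}[htbp]
\caption{Complexity of estimating $W_p^p$ on $[0,1]^d$, up to factors $\varepsilon^{\pm o(1)}$. Here $\alpha=\min\{p,2\}$.}\label{tab}
\centering
\begin{tabular}{cccc}
\hline
Regime & Classical samples & Lower bound by lifting & This work (tight)\\
\hline
$d\leq\alpha$ & $\varepsilon^{-2}$ & $\varepsilon^{-1}$ & $\varepsilon^{-1}$\\
$\alpha<d<2\alpha$ & $\varepsilon^{-2}$ & $\varepsilon^{-1}$ & $\varepsilon^{-d/\alpha}$\\
$d\geq2\alpha$, $(d,p)\neq(2,1)$ & $\varepsilon^{-d/\alpha}$ & $\varepsilon^{-d/(2\alpha)}$ & $\varepsilon^{-d/\alpha}$\\
$(d,p)=(2,1)$ & $\varepsilon^{-2}$ & $\varepsilon^{-1}$ & open\\
\hline
\end{tabular}
\end{table}

\subsection{Techniques overview}

\subsubsection{Proof techniques for the upper bound}
The estimator borrows the plan of~\cite{GXL26}: a first stage builds a reference object, a second stage estimates many probabilities at once, and concavity controls the sign of the remainder. Our reference object is a hierarchy of Markov kernels.

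Optimal dual potentials are concave up to an error of order $|x-y|^\alpha$. We show that, in any set of $k$ points, each point can be replaced by a mixture of the others so that every such potential changes by $\widetilde O(k^\beta)$ in total. By symmetry, a fresh sample can be replaced by a mixture of $k$ earlier samples at expected cost $\widetilde O(k^{\beta-1})$. Applying these replacements at dyadic sample sizes gives a telescoping sum whose coefficients are probabilities. We estimate them in $\ell_\infty$ norm. The result is a lower confidence bound that is valid for all potentials and accurate for the optimal one, which is all that a maximization needs.

\subsubsection{Proof techniques for the lower bound}
A transport cost changes little when a few atoms move. A hard instance must therefore encode a function that is insensitive to changes in a few bits and still requires almost all bits to be read. This function must also be computable by flows with little loss of signal.

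\paragraph{A hard function computed by flows.}
We start with a gate based on bipartite matching. It multiplies the threshold degree by an arbitrarily large constant, while losing only an absolute constant factor of signal from its data inputs. It also needs control inputs, whose cost is large but is paid only once when the gate is iterated. This gives a degree that is superpolynomial in the loss. Recycling variables along an expander then makes the degree almost linear in their number.

\paragraph{From flows to geometry.}
We fix one such function on $b$ bits, turn it into a minimum-cost flow network, and nest copies of the network in a self-similar family of balls. Each node becomes an atom of $P$. Each arc becomes an atom of $Q$ that is almost indifferent between its two endpoints. The size of one network is a constant, so only its loss affects the exponent. In the plane the arcs must cross, and we construct a crossing for every $1<p<2$.

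\subsection{Related work}
Quantum estimators for entropies and total variation distance appear in~\cite{BHH11,Mon15,GL20,CGLWW26,GXL26}, and a general framework for lower bounds in~\cite{Wan26}. For transport costs in this model, we know of no earlier lower bound beyond lifting. Classical sublinear estimation of $W_1$ was studied in~\cite{DNNR11}. The classical results of~\cite{BR24,ABRR25} and the quantum results of~\cite{Aug26} concern a different model, in which the costs are unknown and are queried.

Several ingredients have precedents. Mean-preserving replacement of a point by a mixture is the idea of dual quantization~\cite{PW12}. Our analysis of it uses Minty's parametrization~\cite{Min62} and leave-one-out symmetrization~\cite{HLW94}. The idea of paying for a large graph degree once and gaining from it at every level comes from the classical matching lower bounds of~\cite{BRR23}. We use threshold degree in its dual form, bounded indistinguishability~\cite{BIVW16}. The removal of errors by a gapped majority follows~\cite{BCHTV17}. Variable recycling is inspired by Razborov's XOR substitution~\cite{Raz16}, and plays the role of hardness amplification in~\cite{BT17,SW19}. The planar crossing is a discrete form of Loeper's observation that transport cells can be disconnected~\cite{Loe09}.

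\section{Preliminaries}
\subsection{Notations}
We write $Pf=\sum_xP(x)f(x)$ and $[k]=\{1,\ldots,k\}$. The notation $\widetilde O$ hides powers of $\log(1/\varepsilon)$. Constants may depend on $d$ and $p$, and in the lower bound also on $\eta$. Only queries are counted.

\begin{definition}[Purified quantum access]\label{def:access}
Access to $P$ is provided by a unitary $U_P$ with $U_P\ket0=\sum_x\sqrt{P(x)}\ket{\phi_x}\ket x$ for arbitrary unit vectors $\ket{\phi_x}$. A query is one use of $U_P$ or $U_P^\dagger$, possibly controlled.
\end{definition}

If $K$ is a known Markov kernel, one query to $P$ implements one query to the distribution $PK$: append the isometry $\ket x\mapsto\ket x\sum_z\sqrt{K(x,z)}\ket z$.

\begin{definition}[Secrecy]
A partial Boolean function $G$ has \emph{secrecy} $K$ if there are distributions $\mu_0$ on $G^{-1}(0)$ and $\mu_1$ on $G^{-1}(1)$ that give the same expectation to every polynomial of degree less than $K$.
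\end{definition}

Secrecy multiplies under composition on disjoint blocks of variables. To see this, let the outer and inner functions have secrecy $K$ and $K'$. Draw the outer input, and then draw each block independently from the inner distribution for its bit. A monomial of degree less than $KK'$ has $K'$ or more variables in fewer than $K$ blocks. Its conditional expectation depends only on the bits of those blocks.

\subsection{Quantum subroutines and standard tools}
\begin{lemma}[Multidimensional amplitude estimation~\cite{vA21}]\label{lem:mae}
Given purified access to a distribution on $k$ labels, all its probabilities can be estimated to additive error $1/T$, with failure probability $\delta$, using $T\cdot\operatorname{polylog}(kT/\delta)$ queries.
\end{lemma}

The next lemma is the polynomial method~\cite{BBCMW01} for weak oracles.

\begin{lemma}\label{lem:query}
Let $G$ have secrecy $K$. Suppose that each available oracle has the form $e^{\mathrm i\vartheta H(x)}V$, where $V$ is fixed and $H(x)=\sum_i(-1)^{x_i}H_i$ is Hermitian with norm at most one. Then computing $G$ with probability $2/3$ takes more than $K/(60\vartheta)$ queries.
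\end{lemma}
\begin{proof}
After $T$ queries, the acceptance probability is a matrix element of a product of $2T$ such exponentials and fixed contractions. In its power series, the term of order $j$ is a polynomial of degree at most $j$, bounded by $(2T\vartheta)^j/j!$. If $2T\vartheta\leq K/30$, this bound is at most $10^{-j}$ for $j\geq K$. The acceptance probabilities under $\mu_0$ and $\mu_1$ then differ by at most $2/9<1/3$.
\end{proof}

We use three further standard facts.
\begin{itemize}
\item \emph{Minimax}~\cite{Sio58}. A continuous convex--concave function on a product of convex sets, one of them compact, has $\inf\sup=\sup\inf$.
\item \emph{Hoffman's bound}~\cite{Hof52}. The distance from a point to a fixed nonempty polyhedron is at most a constant times its total violation of the defining constraints.
\item \emph{Large girth}~\cite{ES63}. For every $\Delta\geq2$, there are $\Delta$-regular bipartite graphs of arbitrarily large girth.
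\end{itemize}

\section{A near-optimal two-stage estimator}\label{sec:upper}
This section proves Theorem~\ref{thm:upper}. Let $\F$ be the convex set of functions $f:\X\to\mathbb R$ such that every $x\in\X$ has a vector $a_x$ with $|a_x|\leq1$ and
\begin{equation}\label{eq:F}
f(z)\leq f(x)+\langle a_x,z-x\rangle+|z-x|^\alpha\qquad(z\in\X).
\end{equation}
In Kantorovich duality, each optimal potential can be taken to be a minimum of functions $|\cdot-y|^p+\text{const}$. After division by a constant $C_0=C_0(d,p)$, these functions belong to $\F$. For $p=1$ take $a_x=0$. For $p>1$, their gradients are bounded and $(\alpha-1)$-H\"older on the cube. Since $\F$ is closed under minima,
\begin{equation}\label{eq:dual}
W_p^p(P,Q)=C_0\max_{(f,g)\in\mathcal D}(Pf+Qg),\qquad
\mathcal D=\{(f,g)\in\F^2: f(x)+g(y)\leq|x-y|^p/C_0\ \ \forall x,y\}.
\end{equation}

\subsection{Leave-one-out kernels}
For $x\in\X$ and a probability measure $\lambda$ on $\X$, define
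\[
s(x,\lambda)=\Bigl|\int(z-x)\,d\lambda(z)\Bigr|+\int|z-x|^\alpha\,d\lambda(z),\qquad
R(x,\lambda;f)=f(x)-\lambda f+2s(x,\lambda).
\]
By~\eqref{eq:F}, every $f\in\F$ satisfies $\lambda f-f(x)\leq s(x,\lambda)$. Consequently,
\begin{equation}\label{eq:R}
|f(x)-\lambda f|\leq R(x,\lambda;f),\qquad \lambda f-f(x)\leq R(x,\lambda;0).
\end{equation}
The second bound does not depend on $f$.

\begin{lemma}[Replacing each point by the others]\label{lem:loo}
There is a constant $C$ such that the following holds with $B(k)=Ck^\beta\log(2k)$. For every $Y\subseteq\X$ with $|Y|=k\geq2$, there are probability measures $\lambda_{Y,y}$ on $Y\setminus\{y\}$, for $y\in Y$, with
\[
\sum_{y\in Y}R(y,\lambda_{Y,y};f)\leq B(k)\qquad\text{for all }f\in\F.
\]
\end{lemma}
\begin{proof}
The sum is convex in the measures and affine in $f$. By minimax, we may fix $f$ and choose the measures afterwards. Let $R_y$ be the minimum of $R(y,\lambda;f)$ over measures on $Y\setminus\{y\}$. Then $0\leq R_y=O(1)$.

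Fix $0<r\leq1$ and suppose that $R_y>3r^\alpha$. Write $2|u|=\max_{|b|\leq2}\langle b,u\rangle$ and apply minimax again. This gives a vector $b_y$ with $|b_y|\leq2$ and
\[
f(y)-f(z)+\langle b_y,z-y\rangle+2|z-y|^\alpha>3r^\alpha\qquad(z\in Y\setminus\{y\}).
\]
Let $y\neq z$ be two such points, and write $|z-y|=tr$. Adding their inequalities gives $\langle b_y-b_z,z-y\rangle>r^\alpha(6-4t^\alpha)$. Put $v_y=5y-r^{2-\alpha}b_y$. Since $t^\alpha\leq1+t^2$,
\[
\langle v_z-v_y,z-y\rangle>r^2(5t^2+6-4t^\alpha)\geq r^2(t^2+2)\geq2r|z-y|.
\]
The points $v_y$ are therefore $2r$-separated. They lie in a bounded set, so there are $O(r^{-d})$ of them. Hence
\[
\sum_yR_y\leq\int_0^{O(1)}\min\{k,\,O(u^{-d/\alpha})\}\,du=O(k^\beta\log(2k)).\qedhere
\]
\end{proof}

Fix such measures for every $Y$. For nonempty $S\subseteq\X$, let $K_S$ be the kernel that fixes each $x\in S$ and sends each $x\notin S$ to $\lambda_{S\cup\{x\},x}$. Write $R_S(x;f)=R(x,K_S(x,\cdot);f)$, which is zero for $x\in S$. If $X_1,\ldots,X_{k+1}$ are exchangeable, then every fixed $f\in\F$ satisfies
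\begin{equation}\label{eq:exch}
\E\,R_{\{X_1,\ldots,X_k\}}(X_{k+1};f)\leq\frac{B(k+1)}{k+1}.
\end{equation}
Indeed, average over which index is left out. Repeated points contribute zero. The remaining points contribute distinct terms of the sum in Lemma~\ref{lem:loo}, all of whose terms are nonnegative.

\begin{algorithm}[htbp]
\caption{Two-stage estimation of $W_p^p$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\varepsilon'=\varepsilon/(80C_0)$. Let $k^*\geq2$ be the least integer with $B(k^*+1)/(k^*+1)\leq\varepsilon'$.
\STATE Set $k=\min\{|\X|,k^*\}$, $J=\lceil\log_2k\rceil$ and $T=\lceil2JB(k+1)/\varepsilon'\rceil$.
\STATE \textbf{Stage I: building the hierarchy.} If $k=|\X|$, list $\X$ in uniformly random order as $X_1,\ldots,X_k$. Otherwise draw $X_1,\ldots,X_k$ independently from $P$.
\STATE Let $S_j=\{X_i:i\leq\min\{2^j,k\}\}$. Define $P_J=PK_{S_J}$ and $P_j=P_{j+1}K_{S_j}$ for $0\leq j<J$.
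\STATE \textbf{Stage II: simultaneous estimation.} For each $j\in[J]$, use Lemma~\ref{lem:mae} to obtain $\widehat P_j$ with $\|\widehat P_j-P_j\|_\infty\leq1/T$, with failure probability $1/(20J)$.
\STATE With $\partial_jf=f-K_{S_j}f$, define
\[
L_P(f)=f(X_1)+\sum_{j<J}\sum_{x\in S_{j+1}}\Bigl(\widehat P_{j+1}(x)\,\partial_jf(x)-\frac{|\partial_jf(x)|}{T}\Bigr).
\]
\STATE Construct $L_Q$ in the same way, and return $C_0\sup_{(f,g)\in\mathcal D}\bigl(L_P(f)+L_Q(g)\bigr)$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and query complexity}
\paragraph{A one-sided bound.}
With probability at least $9/10$, all estimates in Stage II of Algorithm~\ref{alg} succeed for both distributions. Since $P_0$ is the point mass at $X_1$, telescoping gives
\[
P_Jf=f(X_1)+\sum_{j<J}\sum_{x\in S_{j+1}}P_{j+1}(x)\,\partial_jf(x).
\]
On the success event, $L_P(f)$ is at most $P_Jf$, and falls short of it by at most $\frac2T\sum_{j,x}|\partial_jf(x)|$. Define
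\[
E_P(f)=\sum_xP(x)R_{S_J}(x;f)+\frac2T\sum_{j<J}\sum_{x\in S_{j+1}}R_{S_j}(x;f).
\]
Then~\eqref{eq:R} gives, for all $f\in\F$ simultaneously,
\[
Pf-E_P(f)\leq L_P(f)\leq Pf+E_P(0).
\]
Fix an optimal pair $(f_0,g_0)$ in~\eqref{eq:dual}. The output exceeds $W_p^p$ by at most $C_0(E_P(0)+E_Q(0))$, and falls below it by at most $C_0(E_P(f_0)+E_Q(g_0))$.

\paragraph{Estimation error.}
Fix $f\in\F$. The first term of $E_P(f)$ vanishes if $k=|\X|$. Otherwise its expectation is at most $\varepsilon'$ by~\eqref{eq:exch}. Level $j$ of the second term involves at most $2^j$ new indices. By~\eqref{eq:exch}, their total expected remainder is at most $B(k+1)$. Hence $\E E_P(f)\leq2\varepsilon'$, and likewise for $Q$. By Markov's inequality, the sum of the two error bounds above exceeds $\varepsilon$ with probability at most $1/10$. The algorithm thus succeeds with probability at least $4/5$.

\paragraph{Query complexity.}
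We have $k^*=\widetilde O(\varepsilon^{-1/(1-\beta)})$, so $T=\widetilde O(k^\beta/\varepsilon)=\widetilde O(m^\beta/\varepsilon)$. Stage I makes queries only when $k=k^*$, and then $k=\widetilde O(k^\beta/\varepsilon)$. Stage II makes $\widetilde O(T)$ queries. This proves Theorem~\ref{thm:upper}.\qed

\section{Flow formulas with almost maximal secrecy}\label{sec:formula}
We now construct the Boolean function used in the lower bound.

\begin{definition}[Flow gates and formulas]
A \emph{flow gate} is a partial Boolean function $g$, with weights $w_i>0$ on its variables, that has the following representation. There is a capacitated directed graph with one sink and a source for each literal. On input $x$, the true literal of $x_i$ may supply up to $w_i$ units, and the false literal supplies nothing. For some number $a$, the maximum flow is at most $a$ when $g(x)=0$, and at least $a+1$ when $g(x)=1$.

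A \emph{flow formula} is a variable, or a flow gate applied to flow formulas. Variables may be repeated. The formula is defined on the inputs for which all its gates are defined. Its \emph{weight} is given by $W(x_i)=1$ and $W(g(\phi_1,\ldots,\phi_k))=\sum_iw_iW(\phi_i)$. If its depth is $h$, its \emph{load} is $L=4^hW$.
\end{definition}

\begin{theorem}\label{thm:formula}
For every $\eta>0$ and arbitrarily large $b$, there is a flow formula with at most $b$ variables, secrecy at least $b^{1-\eta}$, weight at least one, and load at most $b^\eta$.
\end{theorem}

\subsection{A matching gate}
\begin{lemma}\label{lem:gate}
For every integer $A\geq1$ there is $\Delta$ such that, for every integer $B\geq1$, some flow gate $g$ has the following properties. Its variables are divided into \emph{data} variables, of total weight between $1$ and $700$, and \emph{control} variables, of total weight at most $700\Delta$. Moreover, there are distributions $\mu_y$ on $g^{-1}(y)$, for $y=0,1$, that agree on every monomial with at most $A$ data variables and at most $B$ control variables.
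\end{lemma}

\begin{proof}
\textbf{The gate.}
Take a $\Delta$-regular bipartite graph $(V,E)$ with $M$ vertices on each side. Each vertex has a data bit $a_v$, and each edge has a control bit $z_e$. Call $e=uv$ \emph{live} if $a_u=a_v=z_e=1$. Let $\nu$ be the largest size of a matching of live edges. The gate outputs $0$ if $\nu\leq0.003M$, and $1$ if $\nu\geq0.006M$.

To represent it, first use unit weights and unit capacities. For each edge $e=uv$, with $u$ on the left, add a path $u\to e'\to e''\to v$ and an arc from $e''$ to the sink. The literals $\bar z_e$ and $z_e$ supply $e'$ and $e''$, respectively. For a left vertex $u$, the literal $a_u$ supplies $u$, and $\bar a_u$ is unused. Each right vertex $v$ has an arc to the sink; $\bar a_v$ supplies $v$, and $a_v$ supplies the sink directly.

Route the true literal of each edge and each right vertex to the sink by its shortest path. This flow has value $|E|+M$. In the residual graph, only left vertices with $a_u=1$ have supply, only edges with $z_e=1$ can be traversed, and only right vertices with $a_v=1$ lead to the sink. The maximum flow is therefore $|E|+M+\nu$. Dividing all weights and capacities by $0.003M$ gives a flow gate with the stated weights.

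\textbf{A family of input distributions.}
Start with a graph of girth greater than $B$. For $\pi\in[\frac12,1]$, put $\theta=1/(2\pi)$. Draw independent labels $\xi_v\in\{-1,0,1\}$ with $\Pr[\xi_v=1]=\Pr[\xi_v=-1]=\pi/2$. Let $a_v$ be the indicator of $\xi_v=1$. Given the labels, draw the control bits independently with $\E(-1)^{z_{uv}}=\theta\xi_u\xi_v$.

Let $U\subseteq V$ and $F\subseteq E$ with $|F|\leq B$. Then $F$ is a forest. The expectation of $\prod_{v\in U}a_v\prod_{e\in F}(-1)^{z_e}$ is zero if some vertex outside $U$ has odd degree in $F$. Otherwise it equals
\[
\theta^{|F|}(\pi/2)^{|U|}\pi^{|V(F)\setminus U|}=2^{-|F|-|U|}\pi^{c},
\]
where $c$ is the number of components of the forest $(V(F)\cup U,F)$. Each component has a leaf or is an isolated vertex, so it meets $U$. Thus the expectation is a polynomial in $\pi$ of degree at most $|U|$.

\textbf{Matching moments.}
Let $\ell_0,\ldots,\ell_A$ be the Lagrange polynomials for the nodes $t_j=\frac12+\frac{j}{2A}$. Every polynomial $u$ of degree at most $A$ satisfies $u(\frac12+\zeta)=\sum_j\ell_j(\frac12+\zeta)u(t_j)$. As $\zeta\to0$, the coefficient with $j=0$ tends to one and the others tend to zero. Move the negative coefficients to the left side and normalize. For small $\zeta=\zeta(A)\in(0,\frac12]$, this gives two priors on $\pi$ with equal moments up to order $A$. The first puts mass at least $0.999$ on $\frac12$, and the second puts mass at least $0.999$ on $\frac12+\zeta$. Let $\lambda_0,\lambda_1$ be the resulting input distributions. They agree on the required monomials.

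Choose $\Delta\geq\max\{2,1/(2\zeta)\}$. If $\pi=\frac12$, no edge is live. If $\pi=\frac12+\zeta$, an edge with $a_u=a_v=1$ is live with probability $(1-\theta)/2\geq1/(4\Delta)$. Thin the live edges so that this probability is exactly $1/(4\Delta)$, and keep those that are adjacent to no other survivor. Each of the $M\Delta$ edges is kept with probability at least $\frac1{16}\cdot\frac1{4\Delta}\cdot\frac12$. Hence
\[
\E_{\lambda_0}[\nu/M]\leq0.001,\qquad \E_{\lambda_1}[\nu/M]\geq0.999/128>0.007.
\]

\textbf{Removing errors.}
Choose a prime $q\geq1000(A+B)$. Call a disjoint union of $N$ copies of the graph a \emph{group}. For large $N$, the average of $\nu/M$ over a group is at most $0.002$ under $\lambda_0^{\otimes N}$, and at least $0.007$ under $\lambda_1^{\otimes N}$, except with probability $1/q$. We can therefore write
\[
\lambda_y^{\otimes N}=(1-1/q)\lambda_y'+(1/q)\lambda_y''
\]
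with probability measures $\lambda'_y,\lambda''_y$, where the relevant inequality always holds under $\lambda_y'$.

The final graph consists of $q$ groups indexed by $\mathbb F_q$. To sample from $\mu_y$, choose a uniformly random monic polynomial of degree $A+B$ over $\mathbb F_q$. Draw the groups at its roots from $\lambda_y''$, and the others from $\lambda_y'$, independently. Any $A+B$ groups are then independent with law $\lambda_y^{\otimes N}$, so the required monomials still agree. At most $q/1000$ groups are at roots. The overall average of $\nu/M$ is therefore always at most $0.003$ under $\mu_0$, and at least $0.006$ under $\mu_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}
\paragraph{Step 1: secrecy that is superpolynomial in the load.}
Fix $A$ and $h$, and take the gate of Lemma~\ref{lem:gate} with $B=A^h$. Let $\psi_0$ be a variable. Obtain $\psi_{j+1}$ by feeding disjoint copies of $\psi_j$ into the data inputs of the gate, and fresh variables into its control inputs.

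For $j<h$, a monomial of degree less than $A^{j+1}$ contains at most $B$ of the new control variables. It has $A^j$ or more variables in fewer than $A$ of the copies. By induction, $\psi_j$ has secrecy $A^j$ for $j\leq h$. The weights satisfy $W(\psi_{j+1})\leq700W(\psi_j)+700\Delta$, so the load of $\psi_h$ is at most $\Delta\cdot5600^h$.

Since $\Delta$ does not depend on $h$, we may take first $A$ and then $h$ large. This gives a formula $\psi$ whose secrecy $S$ is arbitrarily large and whose load $L_\psi$ has $\log L_\psi/\log S$ arbitrarily small. Let $s$ be its number of variables. We have no useful bound on $s$, and the next step makes one unnecessary.

\paragraph{Step 2: recycling variables.}
Let $\phi$ be a formula on variables $y_1,\ldots,y_N$, some possibly unused, with secrecy $K$ and
\begin{equation}\label{eq:room}
KS\leq N/(2000s^2).
\end{equation}
We construct a formula on between $N$ and $3N$ variables, with secrecy $KS$ and load at most $384L_\psi$ times that of $\phi$.

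Take $M=\lceil N/s\rceil$ \emph{keys}. Assign to each $i\in[N]$ five independent uniformly random keys $j(i,1),\ldots,j(i,5)$. For $t\leq N/(2000s^2)$, the probability that some $t$ indices receive at most $3t$ distinct keys is at most
\[
\binom Nt\binom M{3t}\Bigl(\frac{3t}M\Bigr)^{5t}\leq\Bigl(\frac{9e^4s^2t}{N}\Bigr)^t\leq4^{-t}.
\]
Fix an assignment for which none of these events occurs. Among the $5t$ keys of any $t$ indices in this range, at least $t$ then occur exactly once.

Introduce variables $c_1,\ldots,c_N$, and a block $u^{(j)}$ of $s$ variables for each key $j$. In $\phi$, substitute
\[
y_i=c_i\oplus\psi(u^{(j(i,1))})\oplus\cdots\oplus\psi(u^{(j(i,5))}).
\]
The parity of six bits is a flow gate with all weights $16$. Indeed, let each literal feed the clauses containing it in the $32$-clause CNF for parity, and let each clause pass one unit to the sink. The maximum flow is $31$ plus the parity. The bounds on the load and on the number of variables follow.

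To prove secrecy, draw $y$ from one of the two distributions for $\phi$. Independently draw uniform bits $\kappa_j$. Draw each $u^{(j)}$ from the distribution for $\psi$ with value $\kappa_j$, and define the $c_i$ by the displayed equation. Consider a parity character of degree less than $KS$, and let $I$ be the set of indices $i$ for which it contains $c_i$. Its expectation factors as
\[
\E\,(-1)^{\sum_{i\in I}y_i}\cdot\prod_j\E\bigl[(-1)^{m_j\kappa_j}\varphi_j(\kappa_j)\bigr].
\]
Here $m_j$ counts the occurrences of key $j$ among the indices in $I$, and $\varphi_j(\kappa_j)$ is the conditional expectation of the part of the character in block $j$. The function $\varphi_j$ is constant unless this part has at least $S$ variables, which happens for fewer than $K$ keys.

If $|I|<K$, the first factor is the same under both distributions. If $|I|\geq K$, then by~\eqref{eq:room} at least $K$ keys have $m_j=1$. One of them has constant $\varphi_j$, so the product vanishes. This proves secrecy $KS$.

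\paragraph{Step 3: iteration.}
For an integer $t$, start from the formula $y_1$, viewed as a function of $2000s^2S^t$ variables. Apply Step 2 a total of $t$ times; condition~\eqref{eq:room} holds throughout. The result has at most $b=2000s^2(3S)^t$ variables, secrecy $S^t$, and load at most $(384L_\psi)^t$. Its weight is at least one, since each gate used has total weight at least one. Choose $\psi$ so that $S>(3S)^{1-\eta}$ and $384L_\psi<S^\eta$, and let $t$ grow.\qed

\section{The lower bound for transport costs}\label{sec:lower}
In this section we assume $d\geq3$, or $d=2$ and $1<p<2$. These are the cases of Theorem~\ref{thm:lower} with $\beta>0$.

\subsection{From formulas to networks}
A \emph{network} is a directed multigraph with input nodes, output nodes and one ground node. Each arc $e$ has a closed interval of allowed values, possibly unbounded, and a real cost $c_e$. A \emph{flow} assigns allowed values $f_e$ to the arcs and is conserved at all nodes other than the inputs, the outputs and the ground. Let $\inp(f)$ be the vector of net outflows at the inputs, and $\out(f)$ the vector of net inflows at the outputs. Put $\cost(f)=\sum_ec_ef_e$.

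The network \emph{computes} a map $g$ on a finite set of vectors \emph{with margin $\gamma\in(0,1]$} if each $\xi$ in that set has a reference flow $f_\xi$, with input $\xi$ and output $g(\xi)$, such that every flow $f$ satisfies
\begin{equation}\label{eq:margin}
\cost(f)-\cost(f_\xi)\geq\gamma\|\out(f)-g(\xi)\|_1-\|\inp(f)-\xi\|_1.
\end{equation}
We encode bits on pairs of nodes by $\enc_w(x)=(w_ix_i,\,w_i(1-x_i))_i$.

\begin{lemma}\label{lem:network}
Let $\phi$ be a flow formula of depth $h$ and weight $W$ in which every variable occurs. There are weights $w_i>0$ with $\sum_iw_i\leq2^hW$ and a network that computes $\enc_w(x)\mapsto\enc_1(\phi(x))$ with margin $2^{-h}$.
\end{lemma}
\begin{proof}
We first record four ways to combine or modify networks. Networks placed side by side, with a common ground, have the least of their margins. For networks in series, multiply the costs of the second by the margin of the first. Adding the two inequalities~\eqref{eq:margin} cancels the intermediate term, so the margins multiply. Multiplying all intervals by $t\neq0$, and all costs by the sign of $t$, scales inputs and outputs by $t$ and preserves the margin. Finally, arcs to or from the ground with one-point intervals add constants to inputs and outputs.

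We need three elementary networks. Unspecified costs are zero.

\emph{Splitting.} Join one input to several outputs by arcs with intervals $[0,v_j]$. On the inputs $0$ and $\sum_jv_j$, the two norms in~\eqref{eq:margin} are equal. The margin is one.

\emph{Maximum flow.} Let $F(\xi)$ be the maximum flow of a capacitated graph whose sources may supply up to $\xi\geq0$. Join each input to its source and to the ground, and join the sink to the output, all with intervals $[0,\infty)$. Give the last arc cost $-\frac12$. Every flow has $\out(f)\leq F(\inp(f))\leq F(\xi)+\|\inp(f)-\xi\|_1$. Hence this network computes $F$ with margin $\frac12$.

\emph{Threshold.} Let three arcs leave the input. The first goes to the ground, with interval $(-\infty,a]$ and cost $-1$. The second goes to the output, with interval $[0,1]$. The third goes to the ground, with interval $[0,\infty)$ and cost $1$. Every flow satisfies
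\[
\cost(f)\geq-\inp(f)+\out(f),\qquad \cost(f)\geq\inp(f)-2a-\out(f).
\]
The first bound is attained with output $0$ for inputs at most $a$. The second is attained with output $1$ for inputs at least $a+1$. So the threshold is computed with margin one.

For a flow gate $g$ with weights $w$, maximum flow followed by a threshold computes $\enc_w(x)\mapsto g(x)$ with margin $\frac12$. Scale this network by $-1$ and add constants. It then maps the encoding with each pair swapped to $1-g(x)$. After splitting every input in half, the two networks together compute $\enc_{2w}(x)\mapsto\enc_1(g(x))$ with margin $\frac12$. The lemma follows by induction on the depth, with one further splitting to distribute each variable among its occurrences.
\end{proof}

Fix $\eta>0$ and a formula $\phi$ from Theorem~\ref{thm:formula}, discarding variables that do not occur. Let $K$ be its secrecy and $L$ its load. Let $\mathcal N$ be its network, with margin $\gamma$ and total input weight $\omega=\sum_iw_i$. Then $\max\{1,\omega\}/\gamma\leq L$.

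We make three changes that preserve~\eqref{eq:margin}. First, shrink all intervals to bounded ones containing the finitely many reference values. Second, attach a pendant arc of cost zero at each input and each output, and make its free end the new input or output. The interval is $\mathbb R$ at an input and $[0,1]$ at an output. We call these free ends \emph{terminals}. Third, subdivide arcs as required in Section~\ref{sec:layout}. The pieces of an arc keep its interval, and one of them carries its cost. From now on, constants may depend on $\mathcal N$.

\paragraph{The tree network.}
For $D\geq1$, let $G$ be the $D$-fold composition of $\phi$ on disjoint variables. It has secrecy $K^D$. For each address $\mathbf i=(i_1,\ldots,i_j)$ with $0\leq j<D$, take a copy of $\mathcal N$. Multiply its intervals by $w_{\mathbf i}=w_{i_1}\cdots w_{i_j}$ and its costs by $\gamma^{D-1-j}$. Identify its outputs with the corresponding inputs of its parent. The variables $x_{\mathbf i}$ of $G$ have addresses of length $D$, and we call their input nodes \emph{leaves}.

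For an input $x$ and a guess $y\in\{0,1\}$, prescribe the net outflow at every node as follows. It is $\enc_{w_{\mathbf i}}(x_{\mathbf i})$ at the two leaves of $x_{\mathbf i}$, and $-\enc_1(y)$ at the outputs of the root. It is $(1-\omega)w_{\mathbf i}$ at the ground of copy $\mathbf i$, and zero elsewhere. If $G(x)$ is defined, the reference flows combine into an assignment $f_x$ that meets these prescriptions for $y=G(x)$.

For any assignment $f$ of allowed values, let $\operatorname{err}(f)$ be the $\ell_1$ distance between its net outflows and the prescribed ones. We claim that, for a constant $\Lambda\geq1$ independent of $D$,
\begin{equation}\label{eq:tree}
\cost(f)-\cost(f_x)\geq2\gamma^D\,\mathbf 1[y\neq G(x)]-\Lambda\operatorname{err}(f).
\end{equation}
By Hoffman's bound, \eqref{eq:margin} holds in $\mathcal N$ for all allowed assignments, after subtracting $\Lambda$ times the total failure of conservation. This statement is invariant under scaling the intervals. Let $I_{\mathbf i}$ and $O_{\mathbf i}$ be the $\ell_1$ deviations of the inputs and outputs of copy $\mathbf i$ from their reference values. A copy at depth $j$ then contributes at least
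\[
\gamma^{D-j}O_{\mathbf i}-\gamma^{D-j-1}I_{\mathbf i}-\Lambda\cdot(\text{error at its internal nodes}).
\]
Now $I_{\mathbf i}$ is at most the sum of the output deviations of its children, if any, plus the error at its inputs. At the root, $O_\emptyset$ is at least $2\cdot\mathbf 1[y\neq G(x)]$ minus the error at its outputs. Summing over the copies proves~\eqref{eq:tree}.

\subsection{A self-similar layout}\label{sec:layout}
We place the nodes in $\mathbb R^d$ and give each node $v$ a real \emph{toll} $\tau_v$. Put
\[
\chi(z,v)=|z-v|^\alpha+\tau_v.
\]
A \emph{witness} for an arc is a point $z$ at which $\chi(z,\cdot)$ is minimized by exactly its two endpoints. Nonzero tolls are needed only in the plane, for the following construction.

\begin{lemma}[Crossing]\label{lem:cross}
Let $d=2$ and $1<\alpha<2$. There are two disjoint two-way infinite paths of nodes with tolls, in which every arc has a witness where the minimum is less than one. Outside a bounded set, the two paths lie on two perpendicular lines, one on each, and have equally spaced nodes, zero tolls, and midpoints as witnesses.
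\end{lemma}
\begin{proof}
Let $u(t)=((t+t_0)^2+1)^{\alpha/2}-t^\alpha$. Since $\alpha<2$, we can choose a large $t_1$ and then a small $t_0>0$ with $u(t_1)<\frac12$. Since $\alpha>1$, we have $u(t)\to\infty$. Choose $t_2\geq2t_1+2$ with $u(t_2)>1$.

Place nodes at a small spacing $s$ along four rays:
\[
W_j=(-js,0),\qquad E_j=(t_2+js,0),\qquad N_j=(-t_0,1+js),\qquad S_j=(-t_0,-1-js)\qquad(j\geq0).
\]
Their tolls start at $0$, $-t_2^\alpha$, $\frac12$ and $\frac12$, respectively. They move monotonically to zero in steps of at most $s^\alpha/4$, and remain zero after finitely many steps. Add a node $o=(t_1,0)$ with toll $\tau_o=\frac12-u(t_1)-t_1^\alpha>-t_1^\alpha$. The paths are $\ldots,W_1,W_0,E_0,E_1,\ldots$ and $\ldots,N_1,N_0,o,S_0,S_1,\ldots$.

At $z=W_0$, the nodes $W_0$ and $E_0$ have value zero, and all others have positive value. At $z=N_0$, the nodes $N_0$ and $o$ have value $\frac12$. The other $N_j$ have larger values, the $W_j$ and $S_j$ have value at least one, and the $E_j$ have value at least $u(t_2)>1$. The point $S_0$ is symmetric. This gives witnesses for the three central arcs.

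Two consecutive nodes on a ray tie at a point in the middle half of their segment, because $(3/4)^\alpha-(1/4)^\alpha>1/4$. A node $i$ steps further along that ray adds at least $(is)^\alpha$ to the distance term and saves at most $is^\alpha/4$ in toll. So it remains to compare with nodes off the ray.
\begin{itemize}
\item On the western ray, the tie is at $(-t,0)$ with $t\geq s/2$, and has value $(s/2)^\alpha$. The node $o$ and the $E_j$ have value greater than $t^\alpha$, by strict superadditivity of the power $\alpha$. The $N_j$ and $S_j$ have value at least one.
\item On the eastern ray, the tie has value at most $s^\alpha$. Every node off the ray has value at least one; for $o$, use $t_2-t_1\geq t_1+2$.
\item On the northern ray, the tie has value at most $\frac12+s^\alpha$. The $W_j$, $S_j$ and $E_j$ have value at least one. By convexity, $o$ has value at least $\frac12+cs/4$, where $c>0$ is the upward derivative of $|z-o|^\alpha$ at $N_0$. The southern ray is symmetric.
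\end{itemize}
Choose $s$ with $s^\alpha<\min\{\frac12,cs/4\}$, which is possible because $\alpha>1$.
\end{proof}

\begin{lemma}[Layout]\label{lem:layout}
Let $\rho=c_db^{-1/d}$ for a small constant $c_d$. After subdividing the arcs of $\mathcal N$, there is $\sigma>0$ such that, for every $D$, the tree network can be placed with tolls in the unit ball as follows. A copy at depth $j$ lies in a ball of radius $\ell=\rho^j$. For each of its arcs $e=(u,v)$, this ball contains a segment $Z_e$ such that:
\begin{enumerate}
\item[(a)] $\chi(z,v)-\chi(z,u)$ takes every value in $[-\sigma\ell^\alpha,\sigma\ell^\alpha]$ on $Z_e$;
\item[(b)] $\chi(z,w)\geq\chi(z,u)+\sigma\ell^\alpha$ for all $z\in Z_e$ and all nodes $w\neq u,v$ of the tree network.
\end{enumerate}
If $d\geq3$, all tolls are zero.
\end{lemma}
\begin{proof}
\textbf{One copy.}
Choose disjoint closed balls $B_i$ of radius $\rho$ in the open unit ball, one for each variable. Let $\Omega$ be the rest of the open unit ball. Place the two outputs at $\pm e_1$. Place the inputs of variable $i$ at the images of $\pm e_1$ under the homothety onto $B_i$. Place all other nodes in $\Omega$, and draw the arcs as polygonal curves in $\Omega$ that reach the terminals along normals to the spheres.

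If $d\geq3$, the curves can be chosen disjoint except at common endpoints. If $d=2$, we arrange that they have finitely many crossings, all at right angles. Choose disjoint discs in $\Omega$ around the crossings, each meeting the drawing only in two diameters. Replace the middle halves of these diameters by a truncated and scaled copy of Lemma~\ref{lem:cross}. Scaling lengths by $t$ scales tolls by $t^\alpha$.

The \emph{footprint} of a node $w$ is the closed ball of radius $\max\{-\tau_w,0\}^{1/\alpha}$ around it. For $z$ outside the footprint, $\chi(z,w)$ is at least the $\alpha$-th power of the distance to the footprint. Take $t$ so small that the irregular part of each crossing and its footprints lie within a quarter of the radius of its disc, and that $t$ is less than this quarter. The witnesses of the crossing then prefer their endpoints to every footprint outside the disc. They also prefer them to any node of toll zero further along the diameters.

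All remaining nodes get toll zero. Call the original nodes, the bends, and the four ends of each crossing \emph{corners}. On every remaining segment leaving a corner, put a node at the same small distance from that corner. What is left of the drawing consists of disjoint compact segments in $\Omega$, which we cut into sufficiently short pieces. For each arc so obtained, the closed ball having the arc as a diameter meets no footprint other than its two endpoints. This ball also lies in $\Omega$, except for a terminal endpoint. The midpoint of the arc is therefore a witness.

\textbf{All copies.}
Nest the copies by the homotheties, scaling the tolls accordingly. View the whole arrangement in the coordinates of one copy. The footprints of all nodes outside this copy lie outside $\Omega$. They also stay at a distance from its terminals that is bounded below independently of $D$ and of the copy. Indeed, the parent and children contribute finitely many possible footprints, none containing such a terminal. Every other footprint lies in a grandchild's ball, in a sibling's ball, or outside the parent's open ball.

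Thus all these footprints lie in a fixed closed set $\Xi$, obtained from the complement of $\Omega$ by removing small open balls around the terminals. At each witness $z$, the minimum value is strictly less than $\dist(z,\Xi)^\alpha$. Moreover, $\chi(z,v)-\chi(z,u)$ has nonzero gradient there. For $\alpha>1$ this holds because the gradient of $|\cdot|^\alpha$ is injective, and for $\alpha=1$ because $z$ is the midpoint. Let $Z_e$ be a short segment through $z$ in the direction of this gradient. Only finitely many strict inequalities are involved, so continuity gives (a) and (b) with one $\sigma>0$.
\end{proof}

\subsection{Complete reduction and query complexity}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The bound $\Omega(1/\varepsilon)$.}
For any $d$ and $p$, let $\X=\{0,e_1\}$, let $Q$ be the point mass at $0$, and let $P(e_1)=(1\pm3\varepsilon)/2$. Then $W_p^p=P(e_1)$. The two oracles can be chosen to differ by a rotation of angle $O(\varepsilon)$, so Lemma~\ref{lem:query} with $K=1$ gives the bound. We now treat the cases with $\beta>0$.

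\textbf{Placing the layout in the cube.}
If $p\leq2$, shrink the unit ball by $t=\frac12$ and center it in the cube. The cost from a point $z$ to a node $v$ is then $t^\alpha(\chi(z,v)-\tau_v)$.

If $p>2$, then $d\geq3$ and the tolls vanish. As $u\to0$,
\[
|u+\tfrac12e_1|^p=\text{an affine function of }u+(1+o(1))|Hu|^2
\]
for an invertible matrix $H$. Put each node $v$ at $o+tH^{-1}v$ and each point $z$ at $o+\frac12e_1+tH^{-1}z$, where $o=(\frac14,\frac12,\ldots,\frac12)$ and $t$ is a small constant. Up to affine terms, the cost is $t^2$ times a continuous function whose ratio to $|z-v|^2$ is as close to one as we wish. Rename this function $\chi$. Since $|z-u|,|z-v|\leq2\ell$ on $Z_e$, properties (a) and (b) persist with $\sigma$ halved.

In both cases the true cost has the form
\begin{equation}\label{eq:sep}
t^\alpha\chi(z,v)+A(z)+B(v)
\end{equation}
for known functions $A$ and $B$.

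\textbf{The distributions.}
Fix $\delta\in(0,1]$ and put $M=(1/\delta-1)/2$. Some arcs at the inputs of each copy still have interval $\mathbb R$, and we now bound them. An arc incident to a leaf of weight $w$ gets $[-Mw,(M+1)w]$. Every other such arc gets $[0,w]$, where $w$ is the weight of its input in the tree network. The assignment $f_x$ remains allowed, and~\eqref{eq:tree} remains true. Write $[l_e,u_e]$ for the interval of arc $e$.

Let $\kappa=c\rho^{\alpha D}$, with $c$ so small that $\kappa|c_e|$ and $2\kappa\Lambda$ are at most $\sigma\rho^{\alpha D}$. By (a), we can choose $z_e\in Z_e$ with
\[
\chi(z_e,\operatorname{head}(e))-\chi(z_e,\operatorname{tail}(e))=\kappa c_e.
\]
The measure $Q$ puts mass $u_e-l_e$ at $z_e$. At a node $v$, the measure $P_{x,y}$ puts mass
\[
\sum_{e\text{ leaving }v}u_e-\sum_{e\text{ entering }v}l_e-(\text{prescribed net outflow at }v).
\]
The two leaves of $x_{\mathbf i}$ get masses
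\begin{equation}\label{eq:leaves}
\frac{w_{\mathbf i}}{2\delta}\bigl(1\pm\delta(-1)^{x_{\mathbf i}}\bigr),
\end{equation}
and the outputs of the root get $\enc_1(y)$. All other masses are independent of $x$ and $y$. They are nonnegative because $f_x$ meets the prescriptions at those nodes. The prescriptions sum to zero, so both measures have the same total mass $Z$. The weights $w_{\mathbf i}$ at depth $j$ sum to $\omega^j$, and hence
\[
Z=O\bigl(D\max\{1,\omega\}^D/\delta\bigr).
\]
The supports contain $O(b^D)$ points.

\textbf{The cost reveals $G(x)$.}
Take any transport plan from $Q$ to $P_{x,y}$. Let $f_e$ be $l_e$ plus the mass sent from $z_e$ to the head of $e$. Let $S$ be the total mass sent from points $z_e$ to nodes that are not endpoints of $e$. Redirect this stray mass to the tails of its arcs.

By (b), the redirection saves at least $\sigma\rho^{\alpha D}S$ in $\chi$-cost. The redirected plan costs $C_1+\kappa\cost(f)$, with $C_1$ independent of $x$, $y$ and the plan. It delivers to $v$ the mass $\sum_{\rm leaving}(u_e-f_e)+\sum_{\rm entering}(f_e-l_e)$. Its marginal differs from $P_{x,y}$ by at most $2S$ in $\ell_1$, so $\operatorname{err}(f)\leq2S$. By~\eqref{eq:tree} and the choice of $\kappa$, the original plan has $\chi$-cost at least
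\[
C_1+\kappa\cost(f_x)+2\kappa\gamma^D\,\mathbf 1[y\neq G(x)].
\]
For $y=G(x)$, the plan defined by $f_x$ attains this bound.

Now divide both measures by $Z$. The terms $A$ and $B$ in~\eqref{eq:sep} contribute $QA+P_{x,y}B$ to every plan. The number $\theta=P_{x,0}B-P_{x,1}B$ is known and does not depend on $x$. Therefore
\[
W_p^p(P_{x,0},Q)-W_p^p(P_{x,1},Q)-\theta\quad
\begin{cases}\geq\Gamma,&G(x)=1,\\ \leq-\Gamma,&G(x)=0,\end{cases}
\]
where, using $D\leq2^D$,
\[
\Gamma=\frac{2t^\alpha\kappa\gamma^D}{Z}=\Omega\Bigl(\delta\Bigl(\frac{\rho^\alpha}{2L}\Bigr)^D\Bigr).
\]
Take $b$ in Theorem~\ref{thm:formula} so large that $\rho^\alpha/(2L)\geq b^{-\alpha/d-2\eta}$. With $N=b^D$, we obtain $\Gamma\geq c_1\delta N^{-\alpha/d-2\eta}$ for a constant $c_1>0$. If $\Gamma\geq3\varepsilon$, a constant number of runs of an estimator determine $G(x)$ with probability $2/3$.

\textbf{Query complexity.}
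First prepare the amplitude state in which each pair of leaves shares its mass equally. Then rotate each pair by $\pm\vartheta$ according to $x_{\mathbf i}$, where $\sin2\vartheta=\delta$ and $\vartheta\leq\delta$. By~\eqref{eq:leaves}, this prepares $\sum_v\sqrt{P_{x,y}(v)}\ket v$. The oracle has the form in Lemma~\ref{lem:query}, and $G$ has secrecy $K^D\geq N^{1-\eta}$. So the estimator makes $\Omega(N^{1-\eta}/\delta)$ queries.

Let $N$ be the largest power of $b$ that is at most $c_2m^{1/(1+2\eta d)}$, for a small constant $c_2$. If this gives no $D\geq1$, then $m$ is bounded and the bound $\Omega(1/\varepsilon)$ suffices. Otherwise the supports have at most $n$ points in total, and $N^{\alpha/d+2\eta}\leq c_2^{\alpha/d}/\varepsilon$. We may therefore take $\delta=3\varepsilon N^{\alpha/d+2\eta}/c_1\leq1$. The number of queries is
\[
\Omega\bigl(N^{1-\alpha/d-3\eta}/\varepsilon\bigr)=\Omega\bigl(m^{\beta-O(\eta)}/\varepsilon\bigr).
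\]
Since $\eta>0$ was arbitrary, the theorem follows.
\end{proof}

\begin{remark}
The bound $\varepsilon^{-d/\alpha+o(1)}$ also holds if the algorithm can query the values $P(v)$ in superposition. Take $\delta=1$ and the largest admissible $D$. Each value depends on at most one bit of $x$, so this oracle has the form in Lemma~\ref{lem:query} with $\vartheta=\pi/2$.
\end{remark}

\section{Discussion}
For $(d,p)\neq(2,1)$, we have shown that $W_p^p$ has quantum query complexity $\varepsilon^{-\max\{1,d/\alpha\}\pm o(1)}$. A polynomial quantum advantage thus exists exactly when $d<2\alpha$. In that range, it is attained by classical sampling followed by simultaneous probability estimation. In higher dimension, the empirical estimator is optimal up to a subpolynomial factor, even against quantum algorithms.

Three questions are left open. For $W_1$ in the plane, the complexity lies between $\Omega(\varepsilon^{-1})$ and $\widetilde O(\varepsilon^{-2})$, and our crossing does not work at $p=1$. For the distance $W_p$ itself with $p>1$, the lower bound still applies, but the upper bound transfers only when the distance is bounded away from zero. Finally, we have not tried to make the subpolynomial loss explicit or the estimator time-efficient.

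\begin{thebibliography}{BBCMW01}
\small
\bibitem[ABRR25]{ABRR25} A. Azarmehr, S. Behnezhad, M. Roghani, A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. arXiv:2510.16351.
\bibitem[ASA$^+$26]{Aug26} B. Augustino et al. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513.
\bibitem[BBC$^+$01]{BBCMW01} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 2001.
\bibitem[BCH$^+$17]{BCHTV17} A. Bouland, L. Chen, D. Holden, J. Thaler, P. Vasudevan. On the power of statistical zero knowledge. FOCS 2017.
\bibitem[BHH11]{BHH11} S. Bravyi, A. Harrow, A. Hassidim. Quantum algorithms for testing properties of distributions. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[BIVW16]{BIVW16} A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.
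\bibitem[BR24]{BR24} L. Beretta, A. Rubinstein. Approximate earth mover's distance in truly-subquadratic time. STOC 2024.
\bibitem[BRR23]{BRR23} S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. FOCS 2023.
\bibitem[BT17]{BT17} M. Bun, J. Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. FOCS 2017.
\bibitem[CGL$^+$26]{CGLWW26} K. Chen, M. Gao, T. Li, Q. Wang, X. Wang. Quantum multi-level estimation of functionals of discrete distributions. ICALP 2026.
\bibitem[CRL$^+$20]{CRLVP20} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard, G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS 2020.
\bibitem[DNNR11]{DNNR11} K. Do Ba, H. L. Nguyen, H. N. Nguyen, R. Rubinfeld. Sublinear time algorithms for earth mover's distance. \emph{Theory Comput. Syst.}, 2011.
\bibitem[Dud69]{Dud69} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 1969.
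\bibitem[ES63]{ES63} P. Erd\H os, H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle}, 1963.
\bibitem[GL20]{GL20} A. Gily\'en, T. Li. Distributional property testing in a quantum world. ITCS 2020.
\bibitem[GXL26]{GXL26} C. Gao, Z. Xiong, L. Li. Quantum Tsallis entropy estimation: near-optimal bounds and high-precision improvements. arXiv:2610.22983.
\bibitem[HLW94]{HLW94} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. Comput.}, 1994.
\bibitem[Hof52]{Hof52} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem[HSM24]{HSM24} S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.
\bibitem[Loe09]{Loe09} G. Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.}, 2009.
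\bibitem[Min62]{Min62} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 1962.
\bibitem[MN24]{MN24} T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.
\bibitem[Mon15]{Mon15} A. Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A}, 2015.
\bibitem[NR22]{NR22} J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513.
\bibitem[PW12]{PW12} G. Pag\`es, B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. \emph{SIAM J. Numer. Anal.}, 2012.
\bibitem[Raz16]{Raz16} A. Razborov. A new kind of tradeoffs in propositional proof complexity. \emph{J. ACM}, 2016.
\bibitem[Sio58]{Sio58} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem[SW19]{SW19} A. Sherstov, P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of $\mathrm{AC}^0$. STOC 2019.
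\bibitem[TWZ25]{TWZ25} E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. Preprint, 2025.
\bibitem[vA21]{vA21} J. van Apeldoorn. Quantum probability oracles \& multidimensional amplitude estimation. TQC 2021.
\bibitem[Wan26]{Wan26} Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
\bibitem[WZ25]{WZ25} Q. Wang, Z. Zhang. Quantum lower bounds by sample-to-query lifting. \emph{SIAM J. Comput.}, 2025.
\end{thebibliography}

\end{document}
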